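\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Proof of the Dimensionality Reduction for\\
Least Favorable Priors under Bregman Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a parameter in $\R^n$ is estimated under a Bregman loss from an
observation with $N$ possible values, and that its prior obeys $k$ moment
constraints. Dytso, Goldenbaum, Poor and Shamai showed, under compactness and
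continuity assumptions, that some least favorable prior has at most
$N(k+1)(n+1)$ mass points, and at most $N(k+1)$ if a Tweedie-type formula is
available. Their proof rests on Dubins' theorem, two theorems of Winkler, and
the optimality of the conditional mean. This paper gives a self-contained proof,
about one page long, that uses none of these results. The idea is that a
suitable reweighting of the prior changes the risk of every estimator by the
same constant. The proof yields the smaller bounds $N(n+1)+k$ and $N+k$, and it
does not need the likelihood to be continuous.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Let an unknown parameter $x\in\Omega\subseteq\R^n$ generate an observation
$Y\in\cY$ according to $P_{Y|X=x}$. Given a loss $\ell$, an estimator $v$ has
risk $r(x,v)\coloneqq\E[\ell(x,v(Y))\mid X=x]$, and a prior $P$ has Bayesian risk
\begin{equation}\label{eq:bayes}
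  R(P)\coloneqq\inf_v\E_P\bigl[r(X,v)\bigr].
\end{equation}
The priors that maximize $R$ within a given class are called \emph{least
favorable}. They are a standard route to minimax estimators \cite{LC}, but they
solve an infinite-dimensional problem. A bound on the number of mass points
turns that problem into a search over finitely many locations and weights.

Dytso, Goldenbaum, Poor and Shamai \cite[Th.~2]{DGPS} obtained such a bound for
Bregman losses and finite $\cY$. Our aim is to prove their theorem from first
principles. We observe that the risk functions of all estimators agree modulo a
fixed finite-dimensional space. If a least favorable prior $P$ has too many
points in its support, there is a small function $h$ orthogonal to that space
and to the moment functions. The priors $(1\pm h)P$ then have Bayesian risks
$R(P)\pm s$ for a single number $s$, so both are least favorable. A tie-breaking
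rule in the choice of $P$ excludes this.

The paper is organized as follows. After fixing notation and reviewing earlier
work, we set up the problem in Section~\ref{sec:prelim} and state the theorem in
Section~\ref{sec:main}. Section~\ref{sec:proof} contains the whole proof.
Section~\ref{sec:example} and Appendix~\ref{app:prop} concern a refinement of
the bound and are not needed for the theorem.

\subsection{Notational Remarks}
The set $\Omega$ carries its relative topology and its Borel $\sigma$-algebra;
sets of probability measures carry the weak topology; $\E_P$ is the expectation
when $X$ has law $P$; $\widehat P(\omega)\coloneqq
\E_P[\mathrm{e}^{\mathrm{i}\langle\omega,X\rangle}]$ is the characteristic
function of $P$; and $1_B$ is the indicator of $B$. The support of $P$ consists
of the points of $\Omega$ all of whose neighborhoods have positive mass; it has
mass one because $\Omega$ has a countable base. We abbreviate
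$W_y(x)\coloneqq P_{Y|X}(y|x)$, so that $\sum_yW_y=1$, and write
$P_Y(y)\coloneqq\E_P[W_y(X)]$ for the law of $Y$ under the prior $P$.

\subsection{Past Work}
Discreteness of least favorable priors is classical for a bounded normal mean
\cite{Ghosh,CS}. The explicit bounds considered here are due to \cite{DGPS},
which adapts a method of Witsenhausen \cite{Wits} and contains the only proof of
them that we know of. That proof writes $R$ in terms of the conditional mean
\cite{BGW}, and slices the moment set by hyperplanes on which the conditional
mean is constant. It then passes to the extreme points of the slice
\cite[Th.~3.2]{Winkler}, decomposes these into extreme points of the moment set
\cite{Dubins}, and counts the mass points of the latter \cite[Th.~2.1]{Winkler}.
We keep from \cite{DGPS} the choice of the integrals to be held fixed.

Winkler's results have been reproved or extended by Pinelis \cite{Pinelis}, by
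Henrion, Kru\v{z}\'ik and Weis \cite{HKW}, and by Bauch, Nendel and Sgarabottolo
\cite{BNS}. One could also start from Richter's theorem \cite{Richter}, which
matches finitely many integrals by a discrete measure and is itself proved by
induction, using supporting hyperplanes and Carath\'eodory's theorem. That route
also leads to bounds additive in $k$. However, it requires integrability, and
matching the objective costs an extra mass point, which a further argument must
remove when $k=0$. The proof below needs none of these steps.

The two devices that we do use are known. Reweighting a measure by $1\pm h$ to
test extremality goes back at least to Douglas \cite{Douglas}; see also
\cite{Karr,BNS}. We use it in the form found in the proof of
\cite[Th.~1]{Pinelis}, and \cite[Prop.~6]{Pinelis} already works with an extreme
point of the set of maximizers of a \emph{linear} objective. Similar
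perturbations give cardinality bounds in information theory \cite{GA}. Locating
extreme points with a strictly convex function is familiar from Choquet theory
\cite{Phelps}. What we add is the observation that these devices apply directly
to the nonlinear functional \eqref{eq:bayes}, without identifying an optimal
estimator and without slicing the moment set.

\section{PRELIMINARIES AND PROBLEM STATEMENT}\label{sec:prelim}
The definitions and assumptions in this section come from \cite{DGPS}.

\subsection{Bregman Divergence and Bayesian Risk}
\begin{definition}\emph{(Bregman Divergence)}
A continuously differentiable, strictly convex function $\phi:\Omega\to\R$
generates the nonnegative loss
\[
  \ell_\phi(x,u)\coloneqq\phi(x)-\phi(u)-\langle x-u,\nabla\phi(u)\rangle .
\]
\end{definition}
From now on the loss is $\ell_\phi$, the set $\cY$ is finite, and
$R(P)\in[0,\infty]$ is the infimum \eqref{eq:bayes} over all maps
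$v:\cY\to\Omega$. Since $\ell_\phi(x,u)-\phi(x)$ is affine in $x$, we have
\begin{equation}\label{eq:shape}
  r(x,v)=\sum_{y\in\cY}W_y(x)\,\ell_\phi\bigl(x,v(y)\bigr)
        =\phi(x)+\sum_{y\in\cY}\bigl(a_y+\langle b_y,x\rangle\bigr)W_y(x),
\end{equation}
where $a_y\in\R$ and $b_y\in\R^n$ depend on $v$ but not on $x$.

\subsection{Moment Set}
\begin{definition}\emph{(Moment Set)}
Given $k\ge0$, measurable functions $f_1,\dots,f_k$ on $\Omega$ and real numbers
$c_1,\dots,c_k$, the moment set $\cH_k$ consists of the regular probability
measures $P$ on $\Omega$ under which each $f_i$ is integrable and
$\E_P[f_i(X)]\le c_i$.
\end{definition}
Regularity means that every Borel set lies between a compact set and an open set
whose difference has arbitrarily small mass. In particular, a measure dominated
by a multiple of a regular measure is regular.

\subsection{Problem Statement}
We wish to maximize $R$ over a nonempty moment set $\cH_k$ under the following
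hypotheses.
\begin{assumption}\label{as:1}
\textup{(i)} $\cH_k$ is compact; \textup{(ii)} $R$ is upper semicontinuous on
$\cH_k$; \textup{(iii)} $|\cY|\le N$.
\end{assumption}
In \cite{DGPS} it is further assumed that each $W_y$ is continuous on the
interior of $\Omega$. We will not need this. The next hypothesis, called
\emph{Tweedie compatibility} there, is optional.
\begin{assumption}\label{as:2}
There is an $\R^n$-valued map $T$ such that $\E_P[X|Y]=T(Y;P_Y)$ almost surely
for all $P\in\cH_k$.
\end{assumption}

\section{MAIN RESULT}\label{sec:main}
We prove the theorem of \cite{DGPS} in the following stronger form.
\begin{theorem}\emph{(Least Favorable Distribution)}\label{thm:main}
Under Assumption~\ref{as:1}, there is a prior $P^\star\in\cH_k$ such that
\begin{itemize}
  \item $R(P^\star)=\max_{P\in\cH_k}R(P)$;
  \item $P^\star$ is concentrated on at most $N(n+1)+k$ points;
  \item $P^\star$ is concentrated on at most $N+k$ points if
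        Assumption~\ref{as:2} holds as well.
\end{itemize}
\end{theorem}
Because $N(n+1)+k\le N(k+1)(n+1)$ and $N+k\le N(k+1)$, this implies
\cite[Th.~2]{DGPS}. The points at infinity admitted there are discussed in
Remark~\ref{rem:inf}.

A variant of the argument, given in Appendix~\ref{app:prop}, saves another $N-1$
points in the general bound.
\begin{prop}\label{prop:refine}
Suppose that Assumption~\ref{as:1} holds, that $\Omega$ is closed and convex,
and that every prior in $\cH_k$ has a finite mean. Then $P^\star$ can be taken
to have at most $nN+k+1$ mass points.
\end{prop}

\section{PROOF OF THE MAIN THEOREM}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}: Choice of a Solution}
\label{sec:choice}
By (i) and (ii), the set $\cM$ of maximizers of $R$ on $\cH_k$ is nonempty and
compact. Enumerate $\mathbb{Q}^n$ as $\omega_1,\omega_2,\dots$ and put
\[
  \Psi(P)\coloneqq\sum_{j\ge1}2^{-j}\,|\widehat P(\omega_j)|^2 .
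\]
This is a uniformly convergent series of continuous functions of $P$, so it
attains its maximum over $\cM$ at some $P^\star$. We claim that
\begin{equation}\label{eq:mid}
  P^\star\text{ is not the midpoint of two distinct members of }\cM .
\end{equation}
Indeed, if $P^\star=\frac12(P_++P_-)$ with $P_\pm\in\cM$, the parallelogram law
gives
\[
  \frac12\sum_{j\ge1}2^{-j}\,|\widehat P_+(\omega_j)-\widehat P_-(\omega_j)|^2
  =\Psi(P_+)+\Psi(P_-)-2\Psi(P^\star)\le0 .
\]
The two characteristic functions thus agree on a dense set, and so $P_+=P_-$.

\subsection{Proof of Theorem~\ref{thm:main}: Number of Mass Points}
\label{sec:count}
Let $d=N+k$ if Assumption~\ref{as:2} holds, and $d=N(n+1)+k$ otherwise. Suppose
that the support of $P^\star$ contains $d+1$ points. Surround them by disjoint
bounded open sets $B_0,\dots,B_d\subseteq\Omega$, small enough that the
continuous function $\phi$ is bounded on each. Every $B_j$ has positive mass.
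For $h=\sum_{j=0}^dt_j1_{B_j}$ consider the equations
\begin{align}
  \E_{P^\star}[h(X)f_i(X)]&=0, &&1\le i\le k,\label{eq:f}\\
  \E_{P^\star}[h(X)W_y(X)]&=0, &&y\in\cY,\label{eq:W}\\
  \E_{P^\star}[h(X)W_y(X)X]&=0, &&y\in\cY,\label{eq:xW}
\end{align}
leaving out the vector equations \eqref{eq:xW} if Assumption~\ref{as:2} holds.
These are at most $d$ homogeneous linear equations in the $d+1$ unknowns $t_j$.
Take a nonzero solution, scaled so that $|h|\le\frac12$, and define
\[
  \mathrm{d}P_\pm\coloneqq(1\pm h)\,\mathrm{d}P^\star .
\]
The measures $P_\pm$ are distinct and regular, and their midpoint is $P^\star$.
Summing \eqref{eq:W} over $y$ shows that they have total mass one, so they
belong to $\cH_k$ by \eqref{eq:f}.

Under Assumption~\ref{as:2}, the equations \eqref{eq:xW} hold automatically.
In that case $\E_P[W_y(X)X]=P_Y(y)T(y;P_Y)$ depends on $P\in\cH_k$ only through
$P_Y$, which is the same for $P_+$ and $P^\star$ by \eqref{eq:W}. Subtracting
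the two expectations gives \eqref{eq:xW}.

Now multiply \eqref{eq:shape} by $h$ and integrate against $P^\star$. Every term
is bounded, and by \eqref{eq:W} and \eqref{eq:xW} only
$s\coloneqq\E_{P^\star}[h(X)\phi(X)]$ remains. Hence
\[
  \E_{P_\pm}\bigl[r(X,v)\bigr]=\E_{P^\star}\bigl[r(X,v)\bigr]\pm s
  \qquad\text{for every estimator }v .
\]
As $s$ does not depend on $v$, taking the infimum gives
\[
  R(P_\pm)=R(P^\star)\pm s .
\]
Neither value can exceed $R(P^\star)$, so both equal $R(P^\star)$. Thus
$P_\pm\in\cM$, contradicting \eqref{eq:mid}. The support of $P^\star$ therefore
has at most $d$ points. \qed

\begin{remark}\label{rem:inf}
The paper \cite{DGPS} works over the extended reals. Infinite values do not
affect the argument, because $\frac12\le1\pm h\le\frac32$.
\begin{itemize}
\item If a moment $\E_{P^\star}[f_i(X)]=-\infty$ is allowed, omit its equation
from \eqref{eq:f}. That moment is still $-\infty$ under $P_\pm$.
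\item If $\Omega$ contains points with an infinite coordinate, the formula for
$\ell_\phi$ is undefined there; we keep estimates finite and assign such
parameters the loss $+\infty$. Apply $\arctan$ to each coordinate of $X$ in the
definition of $\Psi$. If $R(P^\star)<\infty$, then $P^\star$ is concentrated on
$\Omega\cap\R^n$, and Section~\ref{sec:count} applies on that set. If
$R(P^\star)=\infty$, take any disjoint neighborhoods $B_j$ and impose only
\eqref{eq:f} and \eqref{eq:W}. Then $R(P_\pm)\ge\frac12R(P^\star)=\infty$, which
again contradicts \eqref{eq:mid}.
\end{itemize}
\end{remark}

\section{AN EXAMPLE}\label{sec:example}
We show that Proposition~\ref{prop:refine} is sharp for $k=0$, every $n\ge2$ and
every $N$. Let $\phi(x)=\|x\|^2$ and $\cY=\{1,\dots,N\}$. Choose $nN+1$ distinct
unit vectors $u_0$ and $u_{yj}$, where $y\in\cY$ and $1\le j\le n$, such that
each simplex with vertices $u_0,u_{y1},\dots,u_{yn}$ has the origin in its
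interior. For instance, take $N$ copies of a regular simplex and move the
vertices other than $u_0$ slightly along the sphere. There are then unique
numbers $\lambda_{yj}$ with $u_0+\sum_j\lambda_{yj}u_{yj}=0$, and they are
positive.

Let $\Omega$ be the convex hull of these vectors. Set $W_y(u_0)=1/N$ and
$W_y(u_{yj})=1$, and extend the conditional distribution continuously to
$\Omega$ by a partition of unity. Assumption~\ref{as:1} holds because $\Omega$
is compact and $R$ is an infimum of continuous functionals. Moreover,
\[
  R(P)=\E_P\bigl[\|X\|^2\bigr]-\E_P\bigl[\|\E_P[X|Y]\|^2\bigr]\le1 .
\]
Equality holds exactly when $P$ is concentrated on the chosen vectors and
$\E_P[W_y(X)X]=0$ for all $y$. For such a discrete $P$, the latter condition
reads $P(\{u_{yj}\})=\lambda_{yj}P(\{u_0\})/N$ for all $y$ and $j$. So the least
favorable prior is unique and has $nN+1$ mass points.

The example also shows that the refined bound $(n+1)(N-1)+k+1$, stated for
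compact $\Omega$ in \cite[Prop.~1]{DGPS}, can fail when $N\le n$. For $n=N=2$
and $k=0$ it allows four points, whereas five are needed. The main theorem of
\cite{DGPS} is not affected.

\section{CONCLUSION}
The support bounds of \cite{DGPS} follow from a tie-breaking rule and one
underdetermined linear system, and this argument makes their dependence on the
number of moment constraints additive. The relevant feature of a Bregman loss is
\eqref{eq:shape}: the estimator enters the risk function only through finitely
many linear coefficients.

\begin{thebibliography}{99}
\small
\bibitem{BGW} A.~Banerjee, X.~Guo, and H.~Wang. On the optimality of conditional
expectation as a Bregman predictor. \emph{IEEE Trans. Inf. Theory},
51(7):2664--2669, 2005.

\bibitem{BNS} G.~Bauch, M.~Nendel, and A.~Sgarabottolo. Extreme points of sets
of probability measures and $\varphi$-divergences. arXiv:2608.13358, 2026.

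\bibitem{CS} G.~Casella and W.~E. Strawderman. Estimating a bounded normal mean.
\emph{Ann. Statist.}, 9(4):870--878, 1981.

\bibitem{Douglas} R.~G. Douglas. On extremal measures and subspace density.
\emph{Michigan Math. J.}, 11:243--246, 1964.

\bibitem{Dubins} L.~E. Dubins. On extreme points of convex sets.
\emph{J. Math. Anal. Appl.}, 5:237--244, 1962.

\bibitem{DGPS} A.~Dytso, M.~Goldenbaum, H.~V. Poor, and S.~Shamai (Shitz). A
dimensionality reduction method for finding least favorable priors with a focus
on Bregman divergence. In \emph{Proc. AISTATS}, PMLR 151:8080--8094, 2022.
arXiv:2202.11598.

\bibitem{Ghosh} M.~N. Ghosh. Uniform approximation of minimax point estimates.
\emph{Ann. Math. Statist.}, 35:1031--1047, 1964.

\bibitem{GA} A.~A. Gohari and V.~Anantharam. Evaluation of Marton's inner bound
for the general broadcast channel. \emph{IEEE Trans. Inf. Theory},
58(2):608--619, 2012.

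\bibitem{HKW} D.~Henrion, M.~Kru\v{z}\'ik, and S.~Weis. Extreme points and faces
in the moment problem. arXiv:2606.21391, 2026.

\bibitem{Karr} A.~F. Karr. Extreme points of certain sets of probability
measures, with applications. \emph{Math. Oper. Res.}, 8(1):74--85, 1983.

\bibitem{LC} E.~L. Lehmann and G.~Casella. \emph{Theory of Point Estimation}.
Springer, second edition, 1998.

\bibitem{Phelps} R.~R. Phelps. \emph{Lectures on Choquet's Theorem}.
Van Nostrand, 1966.

\bibitem{Pinelis} I.~Pinelis. On the extreme points of moments sets.
arXiv:1204.0249, 2012.

\bibitem{Richter} H.~Richter. Parameterfreie Absch\"atzung und Realisierung von
Erwartungswerten. \emph{Bl. Deutsch. Ges. Versicherungsmath.}, 3:147--162, 1957.

\bibitem{Winkler} G.~Winkler. Extreme points of moment sets.
\emph{Math. Oper. Res.}, 13(4):581--587, 1988.

\bibitem{Wits} H.~S. Witsenhausen. Some aspects of convexity useful in
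information theory. \emph{IEEE Trans. Inf. Theory}, 26(3):265--271, 1980.
\end{thebibliography}

\appendix
\section{PROOF OF PROPOSITION~\ref{prop:refine}}\label{app:prop}
Take $P^\star$ from Section~\ref{sec:choice}. Let
$m(y)\coloneqq\E_{P^\star}[X|Y=y]$, which lies in the closed convex set
$\Omega$; if $y$ has probability zero, let $m(y)$ be any point of $\Omega$.
Suppose that the support of $P^\star$ has more than $d=nN+k+1$ points. Construct
$h$ and $P_\pm$ as in Section~\ref{sec:count}, keeping \eqref{eq:f} but
replacing \eqref{eq:W} and \eqref{eq:xW} by
\[
  \E_{P^\star}[h(X)]=0,\qquad
  \E_{P^\star}\bigl[h(X)W_y(X)\bigl(X-m(y)\bigr)\bigr]=0,\quad y\in\cY .
\]
Again there are at most $d$ scalar equations. We obtain $P_\pm\in\cH_k$, and
each $P\in\{P^\star,P_+,P_-\}$ satisfies $\E_P[W_y(X)(X-m(y))]=0$ for all $y$.

For these three priors $m$ is an optimal estimator, by the following computation
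from \cite{BGW}. The definition of $\ell_\phi$ gives
\[
  \ell_\phi\bigl(x,v(y)\bigr)=\ell_\phi\bigl(x,m(y)\bigr)
  +\ell_\phi\bigl(m(y),v(y)\bigr)
  +\bigl\langle x-m(y),\nabla\phi(m(y))-\nabla\phi(v(y))\bigr\rangle .
\]
Multiply by $W_y(x)$, sum over $y$ and integrate against $P$. The last term
vanishes and the middle term is nonnegative, so $R(P)=\E_P[r(X,m)]$. It follows
that $R(P_+)+R(P_-)=2R(P^\star)$. If $R(P^\star)$ is finite, this forces
$P_\pm\in\cM$. If it is infinite, $P_\pm\ge\frac12P^\star$ gives the same
conclusion. Either case contradicts \eqref{eq:mid}. \qed

\end{document}
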